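\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{An $\Omega(n\sqrt t)$ Message Bound for Byzantine Load Balancing\\
in Anonymous Networks, and When It Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kowalski and Olkowski showed that $n$ anonymous processes, joined by a complete
network with locally numbered ports, can balance loads and count almost
everywhere with $\tilde O(n)$ bits despite crash and omission failures. They
asked whether their technique extends to Byzantine failures. We prove that $t$
Byzantine processes, $2\le t\le n/3$, can force the correct ones to send
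$\Omega(n\sqrt t)$ messages. The adversary is static, rushing and has full
information, and there is no authentication. The algorithm may use unlimited
time, messages of any length and a common coin. It may fail with probability
$1/4$, abandon a fifth of the correct processes, and miss the average by anything
less than $1/4$. The same bound holds for almost-everywhere counting and
consensus. The closest earlier bound, by Augustine et al.\ (DISC'20), assumes that
all correct processes agree with probability one.

We also give matching algorithms, which use short messages and tolerate an
adaptive adversary. When the error, the abandoned fraction and the failure
probability are small constants, the expected message complexity of load balancing
is $\Theta(n\sqrt t)$. This holds with private coins for $t\le n^{2/3}$, and with a
common coin for $t$ up to a small constant fraction of $n$. Given a common coin,
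$\tilde O(n\sqrt t)$ messages suffice in the latter range for error
$\tilde O(t/n+n^{-1/2})$ and for almost-everywhere consensus. Private coins give the
same bound for consensus when $t\le n^{1/3}/\log n$.
\end{abstract}

\section{Introduction}

In fault-tolerant {\bf\em local load balancing (LLB)}, each of $n$ processes holds a
number in $[0,1]$, up to $t$ processes are faulty, and most of the others must learn
an approximation of the mean $\mu$ of all $n$ inputs. We say that an execution
solves LLB with \emph{error} $\varepsilon$ and \emph{loss} $\ell$ if all but at most
$\ell$ correct processes output a number within $\varepsilon$ of $\mu$. Kowalski and
Olkowski~\cite{KO} ask for error $\tilde O(t/n)$ and loss $O(t)$.\footnote{The
notation $\tilde O$ suppresses factors polylogarithmic in $n$. Logarithms are
natural unless a base is shown.} We study how many messages this task needs when
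the faulty processes may lie.

{\bf Message-passing system.}
We use the network of~\cite{KO}. It is synchronous and complete, on a set $V$ of $n$
processes. Process $v$ has ports $1,\dots,n-1$, and a bijection $\sigma_v$ from the
ports to $V\setminus\{v\}$ says where they lead. The family $(\sigma_v)$ is the
\emph{wiring}. Processes know $n$ and $t$, but not the wiring. The receiver of a
message learns its content and the port on which it arrived. There are no
signatures or other means of authentication.

At the start of every round each process obtains a fresh private random value. If
a \emph{common coin} is available, all processes also obtain one fresh public
random value. Each process then sends at most one message per port. Our algorithms
are anonymous and use messages of $O(\log n)$ bits. Our lower bound allows messages
of any length. It also allows each process to have a unique identifier, which it
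may write in its messages.

{\bf Process failures.}
A \emph{Byzantine} process is controlled by the adversary and may send anything on
any of its links. A process that is never corrupted is \emph{correct}. We count only
messages whose sender is uncorrupted at the time of sending. Receiving is free.

{\bf Adversary.}
The adversary has \emph{full information}: it knows the wiring and all states, but
not future random values. In particular it is \emph{rushing}, that is, it sees the
messages of the current round before choosing its own. A \emph{static} adversary
corrupts its at most $t$ processes at the start. An \emph{adaptive} one, as
in~\cite{KO}, may corrupt a process at any time and replace its current messages.
The guarantees of an algorithm must hold for every wiring, input and adversary.

{\bf Counting and consensus.}
\emph{Almost-everywhere counting} is LLB on inputs in $\{0,1\}$, with outputs and
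error multiplied by $n$. In \emph{consensus with loss $\ell$}, all but at most $\ell$
correct processes must decide on the same bit, and this bit must be $b$ if all
correct processes have input $b$. We prove the lower bound for a task that is weaker
than all of these.

\begin{definition}\label{def:coarse}
An execution with inputs in $\{0,1\}$ \emph{balances coarsely} if there is a set $A$
of at least $4/5$ of the correct processes, each of which gives an output, such
that\\
(a) $A$ does not contain both a process with output below $1/4$ and a process with
output above $3/4$, and\\
(b) if all $n$ inputs equal $b$, then every output in $A$ differs from $b$ by less
than $1/4$.
\end{definition}

For loss at most $(n-t)/5$, coarse balancing follows from LLB with error below
$1/4$, from counting with error below $n/4$, and from consensus.

\subsection*{Our contributions}

Under crashes and omissions, the algorithms of~\cite{KO} build a sparse graph by
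contacting random ports, and then balance loads on it. This solves
almost-everywhere counting with $O(n\log^3 n)$ bits. An extension to Byzantine
failures is one of the open directions named there. Our main result limits every
such extension.

\begin{theorem*}[Theorem~\ref{thm:lower} in Section~\ref{sec:lower}]
Let $2\le t\le n/3$. Suppose that against every static Byzantine adversary, with
probability at least $3/4$, an algorithm balances coarsely and sends at most $M$
messages. Then $M=\Omega(n\sqrt t)$, even if there is a common coin.
\end{theorem*}

Thus $\tilde O(n)$ messages tolerate only polylogarithmically many Byzantine
processes, whereas they tolerate $n/\mathrm{polylog}\,n$ omission failures. For
consensus with $t=\sqrt n$, omissions cost $\tilde O(n)$ bits by~\cite{KO}, and static
Byzantine failures cost $\Omega(n^{5/4})$ messages. The theorem concerns processes
that must find their own links. It does not apply when a good communication graph is
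handed to them.

The attack is as follows. When a correct process $u$ first contacts a correct process
$v$, about $\sqrt t$ faulty processes begin to repeat to $v$ everything that $u$ sends
to $v$. Nobody can tell $v$ which of these ports leads to $u$, because nobody else
knows $v$'s port numbers. So each answer that reaches its asker costs about
$\sqrt t$ messages. A process that gets no answer has heard only unsolicited
messages, and the adversary can also show it the unsolicited messages of an execution
with different inputs. The difficulty is to keep this up for almost all processes at
once, while they exchange their complete views and while some of them do escape. We
construct three coupled executions in which a process that has escaped gains no
advantage in rescuing others.

The order $n\sqrt t$ is the right one.

\begin{theorem*}[Theorem~\ref{thm:constant} in Section~\ref{sec:upper}]
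For every fixed $\varepsilon\in(0,1/10]$ there is $c>0$ such that, for $t\le cn$, LLB
with error $\varepsilon$ and loss $\varepsilon n$ can be solved in two rounds with
probability $1-\varepsilon$ against an adaptive adversary. The expected number of
messages is $O(n\sqrt t)$ with a common coin and $O(n\sqrt t+t^2)$ with private coins.
\end{theorem*}

Polylogarithmic factors buy much stronger guarantees. With a common coin and
$t\le n/100$, Theorem~\ref{thm:llb} achieves loss $t$ and error
$\tilde O(t/n+n^{-1/2})$ in $O(\log n)$ rounds with $\tilde O(n\sqrt t)$ expected
messages. For $t\ge\sqrt n$ this is the accuracy requested in~\cite{KO}.
Theorem~\ref{thm:consensus} solves consensus with $\tilde O(n\sqrt t)$ expected
messages, either with a common coin and $t\le cn$, or with private coins and
$t\le n^{1/3}/\log n$. Its loss is $2t$ against an adaptive adversary and zero against
a static one. With private coins and $t$ much larger than $n^{2/3}$, our bounds do not
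match even for constant error.

\subsection*{Related work}

The closest result is due to Augustine, King, Molla, Pandurangan and
Saia~\cite[Theorem~5.2]{AKMPS}. In an anonymous port-numbered network with a rushing
full-information adversary, they show that $n^{1+\alpha}$ Byzantine messages force
$\Omega(n^{1+\alpha/2})$ expected correct messages, for $0<\alpha\le1$. So the
square-root relation and the value $n^{3/2}$ already appear in their work, as does the
observation that sampling can be flooded with requests. Their theorem is for
algorithms in which all correct processes agree with probability one. Ours allows
constant failure probability, linear loss and a common coin, and so covers Monte Carlo
and almost-everywhere algorithms of the kind given in~\cite{KO}. We know of no earlier
superlinear message bound against a static adversary that allows all three.

The quadratic bound of Dolev and Reischuk~\cite{DR} is for deterministic algorithms.
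Its randomized version by Abraham et al.~\cite{ACD} needs an adaptive adversary that
removes messages already sent. Both arguments isolate a single correct process,
which an almost-everywhere algorithm may abandon. Holtby, Kapron and King~\cite{HKK}
and Gelles and Komargodski~\cite{GK} prove polynomial per-process bounds against static
adversaries, in models that also restrict or charge for listening. We count only
messages sent, and only in total.

Our assumptions cannot simply be dropped. If processes know who is behind each port,
then $\tilde O(n)$ bits suffice against a static full-information adversary with
linearly many faults, for almost-everywhere agreement~\cite{KSSV} and for full
agreement~\cite{BGH}. If ports are unknown but there is a public-key infrastructure,
a hash function and a common coin, then $\tilde O(n)$ messages suffice~\cite{KM}.

We use several known ideas. Comparing three executions that share processes is the
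method of Fischer, Lynch and Merritt~\cite{FLM}. Wiring ports only when they are
first used goes back to lower bounds for election~\cite{KMZ}. Labelling requests and
answering those whose label matches a common random value is a device of King and
Saia~\cite{KS}. Averaging followed by a median step follows~\cite{KO}. Our consensus
algorithm uses the random threshold of Rabin~\cite{Rabin} and, in its private-coin
version, the deviation of a sum of random bits, as in~\cite{BB,KO}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} lists the probabilistic tools. Section~\ref{sec:lower} gives
the coupling and the lower bound. Sections~\ref{sec:upper} and~\ref{sec:consensus}
give the algorithms. The lemmas of Sections~\ref{sec:lower} and~\ref{sec:upper} are
proved in Sections~\ref{sec:proofs-lower} and~\ref{sec:proofs-upper}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Views.}
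The \emph{view} of a process consists of its input, its identifier if any, the random
values it has obtained, and the message or silence that it observed on each port in
each earlier round. Its messages and its output are functions of its view. Outputs
are irrevocable.

\paragraph{Concentration.}
Let $X$ be a sum of independent variables with values in $[0,1]$, and let
$\E X\le m$. The Chernoff bounds~\cite{DP} state that
\[
\Pr[X\ge 2m]\le e^{-m/3},\qquad
\Pr[X\ge a]\le 2^{-a}\ \text{ for } a\ge 6m,\qquad
\Pr[X\le \E X/2]\le e^{-\E X/8}.
\]
Consider the average of $j$ values from an interval of length $\rho$, which are either
independent or sampled uniformly without replacement. Its variance is at most
$\rho^2/(4j)$. By Hoeffding's inequality~\cite{Hoeffding}, it differs from its
expectation by more than $\lambda\rho$ with probability at most $2e^{-2j\lambda^2}$.
We write $z^+=\max(z,0)$. Since $(z-2a)^2\ge0$,
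\begin{equation}\label{eq:excess}
(z-a)^+\le \frac{z^2}{4a}\qquad\text{for all real $z$ and all } a>0 .
\end{equation}

\paragraph{Anti-concentration.}
Let $X$ be a weighted sum of independent uniform signs, with variance $\varsigma^2>0$.
Then $\E X^4\le3\varsigma^4$, so the Paley--Zygmund inequality gives
$\Pr[X^2\ge\varsigma^2/4]\ge3/16$. By symmetry,
\begin{equation}\label{eq:anti}
\Pr[X\ge\varsigma/2]=\Pr[X\le-\varsigma/2]\ge 3/32 .
\end{equation}

\section{Lower bound for Byzantine load balancing}\label{sec:lower}

Fix an algorithm, and let $n\ge24$ and $2\le t\le n/3$. Fix an ordered set
$F\subseteq V$ of $t$ faulty processes, and put
\[
H=V\setminus F,\qquad h=|H|,\qquad s=\lfloor\sqrt{t/2}\rfloor .
\]
We call the members of $H$ \emph{sites}. Give $\lfloor h/2\rfloor$ sites \emph{type} $0$,
and the other sites type $1$.

\subsection{Three coupled executions}

We build three executions, called \emph{worlds} $0$, $1$ and $*$, on one probability
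space. In world $b\in\{0,1\}$ all inputs are $b$. In world $*$ the input of each site is
its type, and the members of $F$ have input $0$. We write $v^w$ for the \emph{copy} of
site $v$ in world $w$. All copies of a site have the same identifier and the same
private random values, and all worlds have the same common coin. If $v$ has type $b$,
then $v^*$ and $v^b$ also have the same input. We call these two copies \emph{twins}.

The wiring is chosen gradually. Every port of every copy starts out \emph{fresh}, and
stays so until it is assigned to a process. A process $x\ne v$ is \emph{unassigned at}
$v^w$ if no port of $v^w$ has been assigned to $x$. Some sites will be marked as
\emph{exposed}. Initially none is, and a mark is never removed.

In each round all copies first choose their messages according to the algorithm. We
then handle these messages one at a time in a fixed order, in which the messages of
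the three copies of any one site are consecutive. Finally we deliver them.

\paragraph{Handling a message on a fresh port.}
Suppose that the message is sent by $u^w$ on a port $i$ that is fresh at this moment.
We call it a \emph{probe}. Assign $i$ to a uniformly random process $v$ that is
unassigned at $u^w$, and call $v$ the \emph{target}. If $v\in F$, nothing else happens.
If $v\in H$, the probe is \emph{covered} when both of the following hold, and
\emph{bare} otherwise.
\begin{itemize}
\item[(C1)] It is among the first $s$ probes with target $v$, counting all three worlds.
\item[(C2)] The three copies of $v$ have so far made at most $t/2$ probes with targets
in $F$, in total.
\end{itemize}

For a covered probe, draw a uniformly random sequence $p_1,\dots,p_s$ of distinct fresh
ports of $v^w$. These ports of $v^w$ form the \emph{bundle} of the probe, and $p_1$ is
its \emph{true port}. Assign $p_1$ to $u$, and assign $p_2,\dots,p_s$ to the first $s-1$
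members of $F$ unassigned at $v^w$. If $v^w$ has a twin and $v$ is not exposed, also
assign the twin's ports $p_1,\dots,p_s$ to the first $s$ members of $F$ unassigned at
the twin. All ports assigned in this paragraph \emph{listen} to the probe.

For a bare probe, assign one uniformly random fresh port of $v^w$ to $u$. It is the
true port of the probe and the only port that listens to it. Mark both $u$ and $v$ as
exposed.

\paragraph{Handling any other message.}
Consider a covered probe made by $u^w$ with target $v$. The first message that $v^w$
sends on its true port is called a \emph{hit}. When it is handled, mark $u$ as exposed.
Handling any remaining message has no effect.

\paragraph{Delivery.}
For every probe made so far, say by $u^w$ on port $i$ with target $v\in H$:
\begin{itemize}
\item every port that listens to the probe receives what $u^w$ sent on port $i$ in this
round, if anything;
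\item port $i$ of $u^w$ receives what $v^w$ sent on the true port in this round, if
anything.
\end{itemize}
All other ports receive nothing.

\subsection{Analysis of the coupling}

The first two lemmas say that the construction makes sense, and that each world taken
alone is an execution which the algorithm must handle.

\begin{lemma}\label{lem:twins}
The construction is well defined. As long as a site is not exposed, its twins have the
same view.
\end{lemma}

\begin{lemma}\label{lem:legal}
For each $w\in\{0,1,*\}$ there is a randomized static adversary corrupting $F$ with the
following property. Under a uniformly random wiring and the inputs of world $w$, the
views of the correct processes have the same joint distribution as the views of the
copies $v^w$.
\end{lemma}

Sites become exposed only through hits and bare probes. We bound both among the first
$L$ messages handled in the three worlds together, or among all messages if there are
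fewer than $L$.

\begin{lemma}\label{lem:hits}
The expected number of hits among the first $L$ messages is at most $4L/s$.
\end{lemma}

\begin{lemma}\label{lem:bare}
If $L\le ns/36$, then the expected number of bare probes among the first $L$ messages is
at most $7L/s$.
\end{lemma}

Neither lemma assumes that the algorithm spreads its messages evenly. Some processes
may contact everybody.

\begin{theorem}\label{thm:lower}
Let $n\ge24$ and $2\le t\le n/3$. Consider an algorithm that may use identifiers, a
common coin, messages of any length and any number of rounds. Suppose that for every
wiring, every input in $\{0,1\}^n$ and every static, rushing, full-information adversary
with $t$ Byzantine processes, with probability at least $3/4$ the execution balances
coarsely and the correct processes send at most $M$ messages. Then
\[
M\ge \frac{n\sqrt t}{20000}.
\]
Moreover, an algorithm that always balances coarsely with probability at least $9/10$
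sends $\Omega(n\sqrt t)$ messages in expectation, for some wiring, input and static
adversary.
\end{theorem}

\begin{proof}
We may assume that $M$ is an integer. Put $L=3M$, and note that $s\ge\sqrt t/3$. If
$L>ns/36$, the bound follows at once, so assume $L\le ns/36$. Let $X$ be the number of
sites exposed by the first $L$ messages. A hit exposes one site and a bare probe
exposes two. By Lemmas~\ref{lem:hits} and~\ref{lem:bare},
\[
\E X\le \frac{4L}{s}+\frac{14L}{s}=\frac{54M}{s}.
\]

The hypothesis on the algorithm is preserved when we average over wirings and over the
adversary's own coins. By Lemma~\ref{lem:legal} and a union bound, with probability at
least $1/4$ all three worlds balance coarsely and each has at most $M$ messages. Assume
this event. Then $X$ counts all sites that are ever exposed.

Let $A^0,A^1,A^*$ be the sets from Definition~\ref{def:coarse}. By~(a), there is a bit
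$b$ such that no output of $A^*$ in world $*$ is at distance less than $1/4$ from $b$.
By~(b), every output of $A^b$ in world $b$ is at distance less than $1/4$ from $b$. So
the twins of a site of type $b$ in $A^*\cap A^b$ give different outputs, and by
Lemma~\ref{lem:twins} this site is exposed. Hence
\[
X\ge\lfloor h/2\rfloor-\frac{2h}5\ge\frac h{10}-\frac12\ge\frac n{30}.
\]
It follows that $n/120\le\E X\le54M/s$, so $M\ge ns/6480\ge n\sqrt t/20000$.

For the last statement, let $M'$ bound the expected number of messages. By Markov's
inequality the hypothesis holds with $M=7M'$, because $9/10-1/7>3/4$.
\end{proof}

\section{Matching algorithms for LLB and counting}\label{sec:upper}

From now on the adversary is adaptive unless stated otherwise, $t\ge1$, and $n$ is
sufficiently large. Loads are multiples of $n^{-2}$ in $[0,1]$, so that each fits in one
message. We assume that the inputs have been rounded to this form.

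\subsection{Procedure \textsc{Sample}}

The procedure has positive integer parameters $k$ and $D$ with $kD\le n-1$. Each process
$v$ enters it with a load $x(v)$, and leaves it with a multiset of \emph{kept} values.

\begin{quote}
{\bf Procedure} \textsc{Sample}, at process $v$.
\begin{enumerate}
\item On each port independently, with probability $kD/(n-1)$, send a request carrying
an independent uniform label from $\{1,\dots,k\}$.
\item In the next round draw a uniform selector $c_v\in\{1,\dots,k\}$. In the common-coin
version all processes take the same selector from the common coin. Send $x(v)$ on every
port that delivered a request with label $c_v$.
\item Keep the well-formed loads received on \emph{open} ports. With private coins, a
port is open if $v$ sent a request on it. With a common coin, it is open if $v$ sent a
request with label $c_v$ on it.
\end{enumerate}
\end{quote}

Put $\kappa=k$ for private coins and $\kappa=1$ for a common coin. This is the factor by
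which a faulty process can increase its influence by answering every request.

In the analysis we draw random values for all processes, including corrupted ones. Let
$S_u$ be the set of processes $v$ to which these values tell $u$ to send a request with
label $c_v$. Let $O_u\supseteq S_u$ be the set of processes behind the ports of $u$ that
these values make open. If $S_u\neq\emptyset$, let $y(u)$ be the average of $x$ over
$S_u$. Here $x$ may give arbitrary values in $[0,1]$ to corrupted processes.

\begin{lemma}\label{lem:sample}
(i) The pairs of events $(v\in S_u,\ v\in O_u)$, over all ordered pairs $u\ne v$, are
independent of each other and of the history before the call. The two events have
probabilities $D/(n-1)$ and $\kappa D/(n-1)$.\\
(ii) The expected number of messages is at most $n(kD+D+t/k)$.\\
(iii) Let $F$ contain all processes corrupted by the end of the call, and put
$b_u=|O_u\cap F|$. A process $u\notin F$ keeps $x(v)$ for each $v\in S_u\setminus F$, and
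at most $b_u$ other values. If $S_u\ne\emptyset$, the average of its kept values, taken
to be $0$ if there are none, is within $2b_u/|S_u|$ of $y(u)$.
\end{lemma}

We write $I_v=|\{u: v\in O_u\}|$. By~(i), $I_v$ is binomial with mean $\kappa D$. Also
$\sum_u b_u=\sum_{v\in F}I_v$.

\begin{theorem}\label{thm:constant}
Fix $\varepsilon\in(0,1/10]$, and let $c=\varepsilon^3/16$ and $1\le t\le cn$. There is a
two-round algorithm that solves LLB with error $\varepsilon$ and loss $\varepsilon n$, with
probability at least $1-\varepsilon$, against an adaptive adversary. Its expected number
of messages is $O(n\sqrt t)$ with a common coin and $O(n\sqrt t+t^2)$ with private coins.
For $t\ge2$ this is optimal up to a constant factor, with a common coin throughout this
range and with private coins when $t\le n^{2/3}$.
\end{theorem}

\begin{proof}
Call \textsc{Sample} once and output the average of the kept values. Let $D$ be a large
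constant depending on $\varepsilon$. Take $k=\lceil\sqrt t\,\rceil$ with a common coin, and
$k=\min(\lceil\sqrt t\,\rceil,\lfloor cn/t\rfloor)$ with private coins. In both cases
$\kappa t\le cn$, and Lemma~\ref{lem:sample}(ii) gives the message bounds.

By Chebyshev's inequality, $\Pr[|S_u|<D/2]\le4/D$. Given its size, $S_u$ is a uniform
subset of $V\setminus\{u\}$. So, given any size of at least $D/2$, we have
$\E|y(u)-\mu|\le D^{-1/2}+1/(n-1)$. Whichever set $F$ is corrupted,
\[
\sum_{v\in F}I_v\le2\kappa Dt+\sum_{v\in V}(I_v-2\kappa D)^+ .
\]
By~\eqref{eq:excess} with $z=I_v-\kappa D$ and $a=\kappa D$, each term of the last sum has
expectation at most $1/4$. By Lemma~\ref{lem:sample}(iii), the expected sum of the errors
of all correct processes is therefore at most
\[
n\Big(\frac4D+\frac1{\sqrt D}+\frac1{n-1}\Big)+\frac4D\Big(2\kappa Dt+\frac n4\Big)
\le\varepsilon^3n .
\]
By Markov's inequality, the probability that more than $\varepsilon n$ of them have error
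above $\varepsilon$ is at most $\varepsilon$. Optimality follows from
Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Procedure \textsc{Balance} and final analysis}

Now let $D=\lceil400\log n\rceil$.

\begin{quote}
{\bf Procedure} \textsc{Balance}$(R)$, on initial loads $x_0$.
\begin{enumerate}
\item Repeat $R$ times: call \textsc{Sample}, and replace the load by the average of the
kept values, rounded down to a multiple of $n^{-2}$.
\item Call \textsc{Sample} once more and return the lower median of the kept values, or
$0$ if there are none.
\end{enumerate}
\end{quote}

\begin{lemma}\label{lem:balance}
Let $1\le R\le\lceil\log_2n\rceil$, $k\le\lceil\sqrt t\,\rceil$ and $\kappa t\le n/100$. There
is a probability vector $\pi$ on $V$, determined by the wiring and the random values drawn
in the calls of \textsc{Sample}, with the following property. For any $x_0$ independent of
these values, put $\nu=\sum_v\pi_vx_0(v)$, and let $\mu$ be the mean of $x_0$. Then with
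probability at least $1-n^{-3}$:\\
(i) $|\nu-\mu|\le4\sqrt{\log n/n}$;\\
(ii) all but at most $t$ uncorrupted processes return a value within
$\delta=2^{-R}+3600R\kappa t/n$ of $\nu$. Against a static adversary, all of them do.
\end{lemma}

\begin{theorem}\label{thm:llb}
Against an adaptive adversary, LLB with loss $t$ can be solved in $O(\log n)$ rounds with
probability at least $1-n^{-3}$, with the following guarantees.\\
(i) With a common coin and $t\le n/100$, the error is $O(t\log n/n+\sqrt{\log n/n})$ and the
expected number of messages is $O(n\sqrt t\log^2n)$.\\
(ii) With private coins, for $0<\varepsilon\le1$ and $t\le\varepsilon n/(100\log n)$, the error
is $O(\varepsilon+\sqrt{\log n/n})$ and the expected number of messages is
$O((n\sqrt t+t^2/\varepsilon)\log^2n)$.\\
The same holds for almost-everywhere counting, with the errors multiplied by $n$.
\end{theorem}

\begin{proof}
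Run \textsc{Balance}$(\lceil\log_2n\rceil)$. In~(i) take $k=\lceil\sqrt t\,\rceil$. In~(ii)
take $k$ to be the smaller of $\lceil\sqrt t\,\rceil$ and
$\lfloor\varepsilon n/(100t\log n)\rfloor$. Apply Lemmas~\ref{lem:balance}
and~\ref{lem:sample}(ii).
\end{proof}

\section{Application of LLB to Consensus with Byzantine Failures}\label{sec:consensus}

Let $k=\lceil\sqrt t\,\rceil$. Each process $u$ holds a bit $\beta_u$, initially its input.
It performs $\lceil24\log n\rceil$ phases and then decides on $\beta_u$.

\begin{quote}
{\bf One phase}, at process $u$.
\begin{enumerate}
\item Run \textsc{Balance}$(5)$ on the bits $\beta$, and let $m_u$ be the result.
\item Obtain a bit $a_u$. If there is a common coin, $a_u$ is a fresh common bit.
Otherwise draw a uniform private bit $r_u$, run \textsc{Balance}$(\lceil\log_2n\rceil)$ on
the bits $r$, and let $a_u=1$ exactly when the result exceeds $1/2$.
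\item Set $\beta_u=1$ if $m_u>(1+a_u)/3$, and $\beta_u=0$ otherwise.
\end{enumerate}
\end{quote}

\begin{theorem}\label{thm:consensus}
There is a constant $c>0$ for which the following holds. Assume either that there is a
common coin and $t\le cn$, or that coins are private and $t\le n^{1/3}/\log n$. With
probability at least $1-1/n$, the algorithm solves consensus with loss $2t$ against an
adaptive adversary, and with loss $0$ against a static one. It takes $O(\log^2n)$ rounds
and $O(n\sqrt t\log^3n)$ expected messages.
\end{theorem}

\begin{proof}
There are $O(\log^2n)$ calls of \textsc{Sample}, so the costs follow from
Lemma~\ref{lem:sample}(ii). In both settings $\kappa t\le cn$. Let $\mu$ be the mean of the
bits $\beta$ at the start of a phase, counting $0$ for processes already corrupted. If $c$
is small enough, Lemma~\ref{lem:balance} shows that, except with probability $n^{-3}$, all
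but $t$ uncorrupted processes have
\begin{equation}\label{eq:estimate}
|m_u-\mu|\le1/20 .
\end{equation}

Say that the system is \emph{settled on} $b$ if all but $2t$ uncorrupted processes hold the
bit $b$. In that case $|\mu-b|\le3t/n\le1/20$. Every process satisfying~\eqref{eq:estimate}
then ends the phase with bit $b$, whatever its value of $a_u$. So the system stays settled
on $b$. This also proves validity.

Next we show that, given any history before step~2 and any bit $a$, with probability at
least $3/32-n^{-3}$ all but $t$ uncorrupted processes obtain $a_u=a$. This is clear for a
common coin. With private coins, $\pi$ is independent of the bits $r_v$, which we draw for
all processes. Given $\pi$, the sum $\nu-1/2=\sum_v\pi_v(r_v-1/2)$ has variance
$\sum_v\pi_v^2/4\ge1/(4n)$. By~\eqref{eq:anti}, it has the desired sign and absolute value at
least $1/(4\sqrt n)$ with probability at least $3/32$. The claim follows from
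Lemma~\ref{lem:balance}(ii), because here $\delta=O(t^{3/2}\log n/n)=o(n^{-1/2})$.

The interval $[\mu-1/20,\mu+1/20]$ misses $(1+a)/3$ for some bit $a$, which is determined at
the start of the phase. All processes that satisfy~\eqref{eq:estimate} and obtain $a_u=a$ end
the phase with the same bit. So, given any history, a phase leaves the system settled with
probability at least $3/32-2n^{-3}\ge1/12$. The probability that no phase does so is at most
$(11/12)^{24\log n}\le n^{-2}$. The probability that the guarantee~\eqref{eq:estimate} fails
in some phase is $O(n^{-3}\log n)$.

Against a static adversary Lemma~\ref{lem:balance} has no exceptional processes, and the same
argument applies with $0$ in place of $2t$.
\end{proof}

\section{Proofs of technical results from Section~\ref{sec:lower}}\label{sec:proofs-lower}

\subsection{Proof of Lemma~\ref{lem:twins}}

We argue by induction along the construction. At every copy, the number of fresh ports
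equals the number of unassigned processes. Ports are assigned to sites only in pairs, one at
each end of a probe. So, after any message has been handled,
\begin{equation}\label{eq:symmetric}
\text{a site $u$ is assigned at $v^w$ if and only if $v$ is assigned at $u^w$.}
\end{equation}
In particular, when a probe of $u^w$ draws a target $v\in H$, the site $u$ is still
unassigned at $v^w$.

Suppose that the probe is covered. By (C1) and (C2), each copy of $v$ has so far assigned at
most $(s-1)s+t/2\le t-s$ members of $F$. Hence enough faulty processes and fresh ports remain.

It remains to compare the twins of an unexposed site $v$. We claim that they have the same
view at the start of each round, and the same fresh ports except while the messages of $v$
are being handled. The second part of the claim makes the assignment at the twin legitimate.

Equal views give equal messages. While the messages of $v$ are handled, the only ports
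assigned at copies of $v$ are those on which they probe, and these are the same for both
twins. At other times, a covered probe takes either the same ports from both twins or no port
from either. A bare probe with target $v$ would expose $v$. So the sets of fresh ports agree.

Now consider delivery. Fresh ports and ports whose probe had a target in $F$ receive nothing.
Every probe made by a twin with a target in $H$ is covered and has not been hit, since
otherwise $v$ would be exposed. So these ports also receive nothing. Every remaining port
listens to the same probe at both twins, and therefore receives the same message at both.
The twins obtain the same random values in the next round, so their views agree again. \qed

\subsection{Proof of Lemma~\ref{lem:legal}}

Fix $w$, and let the bijections $\sigma_v$ be independent and uniform. The adversary carries
out the construction alongside the real execution, in which process $v$ plays the copy $v^w$.
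It sees the random values of the current round, so it can compute the messages of all copies
in all worlds. It replaces each random draw that assigns ports of a copy in world $w$ by a
reading of the real wiring, as follows.
\begin{itemize}
\item The target of a probe of $u^w$ on port $i$ is $\sigma_u(i)$.
\item Whenever a sequence of random fresh ports of $v^w$ is to be assigned to processes
$x_1,\dots,x_j$, the sequence used is $\sigma_v^{-1}(x_1),\dots,\sigma_v^{-1}(x_j)$.
\end{itemize}
The second rule covers bare probes, bundles in world $w$, and ports that $v^w$ takes over from
a bundle of its twin. In the last two cases the same sequence is used at the twin whenever the
construction requires it. The adversary makes all other draws with its own coins.

Each reading is selected on the basis of earlier readings, random values of the algorithm and
coins of the adversary. Given all of these, the unread part of $\sigma_v$ is a uniform
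bijection between the fresh ports of $v^w$ and the processes unassigned at $v^w$, independently
over $v$. Thus the first rule yields a uniform unassigned process, and the second a uniform
sequence of distinct fresh ports. These are the prescribed distributions. Moreover, all
assignments in world $w$ agree with the real wiring.

We check that the prescribed deliveries take place. On a port that leads to a member of $F$,
that process sends whatever the construction prescribes, or stays silent. This is where rushing
and the absence of authentication are used. An assigned link between two sites joins the port of
a probe to its true port, and the delivery rule transmits messages faithfully in both
directions. By~\eqref{eq:symmetric}, any other link between two sites is fresh at both ends after
all messages of the round have been handled. So nothing was sent on it, and nothing is prescribed
to arrive. \qed

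\subsection{Proof of Lemma~\ref{lem:hits}}

Consider the bundle of a covered probe made by $u^w$ with target $v$. Call a message a \emph{try}
if $v^w$ sends it on a port of this bundle that it has not used before, and the bundle has not yet
been hit. Messages are handled one at a time, so tries within a round are ordered.

Given the bundle as a set, its true port is uniform in it. All ports of the bundle receive the same
messages, and so do the corresponding ports of the twin if they listen. The sets of fresh ports and
of unassigned processes do not depend on the order within the bundle. Until the hit, the probing
port of $u^w$ receives nothing. So until the hit, the views, messages and marks in all three worlds
depend on this order only through the outcomes of the tries. We may therefore reveal the true port
only by answering, at each try, whether it is a hit. Given everything revealed earlier, the $j$-th
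try on a bundle is a hit with probability $1/(s-j+1)$.

For $j\le s/2$ this probability is at most $2/s$. There are at most $L$ tries, so the expected number
of such hits is at most $2L/s$. A hit with $j>s/2$ uses more than $s/2$ messages on its own bundle,
so there are at most $2L/s$ such hits. \qed

\subsection{Proof of Lemma~\ref{lem:bare}}

All counts refer to the first $L$ messages. Put $d=L/n$, so that $d\le s/36$.

Call a copy a \emph{hub} from the moment at which it has fewer than $n/2$ fresh ports. A hub has
more than $n/2-1-t\ge n/8$ ports assigned to sites. Each probe assigns at most two ports to sites.
Hence at most $2L/(n/8)=16d$ copies ever become hubs. Call a probe \emph{ordinary} if its sender is
not a hub just before the probe is handled. Given the past, an ordinary probe has any fixed target
with probability at most $2/n$. A hub probes each target at most once.

\emph{Probes that violate (C1).}
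Fix a site $v$. For $j\le L$, let $\xi_j$ indicate that the $j$-th message exists and is an ordinary
probe with target $v$. Let $q_j\le2/n$ be the conditional expectation of $\xi_j$ just before that
message is handled, with $q_j=0$ if there is no such message. Put $Z=\sum_j(\xi_j-q_j)$. Its terms
are martingale differences, so
\[
\E Z^2=\sum_j\E\,[q_j(1-q_j)]\le2d .
\]
The total number of probes with target $v$ is at most $Z+2d+16d\le Z+s/2$. So at most $(Z-s/2)^+$ of
them violate (C1). By~\eqref{eq:excess}, the expectation of this number is at most
$\E Z^2/(2s)\le d/s$. Summing over the sites gives at most $L/s$.

\emph{Probes that satisfy (C1) and violate (C2).}
The expected number of ordinary probes with a target in $F$ is at most $2tL/n=2dt$. Hubs make at most
$16dt$ further probes with a target in $F$. So the expected number of sites whose copies make more
than $t/2$ such probes is at most $36d$. Each of these sites is the target of at most $s$ probes that
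satisfy (C1). Since $s^2\le t/2\le n/6$, the expected number of probes of this kind is at most
$36ds\le6L/s$.

Adding the two bounds gives $7L/s$. \qed

\section{Proofs of technical results from Section~\ref{sec:upper}}\label{sec:proofs-upper}

\subsection{Proof of Lemma~\ref{lem:sample}}

(i) Condition on the earlier history and on all selectors. Requests and labels are still independent
over ordered pairs, and the two events have the stated probabilities. Their joint distribution does not
depend on the conditioning.

(ii) Uncorrupted processes send at most $nkD$ requests in expectation. A process receives in expectation
at most $kD$ requests from them, and it receives at most $t$ from corrupted processes. All labels are fixed
before the selector is drawn, so each request is answered with probability at most $1/k$.

(iii) A process $v\notin F$ answers $u$ exactly when $v\in S_u$. Every other kept value comes from
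$O_u\cap F$. Put $g=|S_u\setminus F|$, so that $g+b_u\ge|S_u|$. If $g=0$, the claimed bound is at least $2$ and
holds trivially. Otherwise let $\bar x$ be the average of $x$ over $S_u\setminus F$. Then $y(u)$ is within
$b_u/|S_u|$ of $\bar x$. The average of the kept values is within $b_u/(g+b_u)\le b_u/|S_u|$ of $\bar x$. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

For the $i$-th call of \textsc{Sample}, where $i\le R$, define a row-stochastic matrix by $P_i(u,v)=1/|S_u|$ for
$v\in S_u$, with all other entries zero. If $S_u$ is empty, put $P_i(u,u)=1$. Define row vectors by
$\omega_R=(1,\dots,1)$ and $\omega_{i-1}=\omega_iP_i$. Each has sum $n$. Let $\pi=\omega_0/n$.

We exclude $O(nR)$ events of probability $O(n^{-6})$ each, and one event of probability at most $n^{-4}$. Their
total probability is below $n^{-3}$. First, by the Chernoff bounds we may assume that $|S_u|\ge D/2$ and
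$I_v\le2\kappa D$ for all $u,v$ in all $R+1$ calls. In the next two steps we condition only on the sizes $|S_u|$,
all at least $D/2$. The sets $S_u$ are then independent uniform subsets of $V\setminus\{u\}$.

\emph{The ideal process.}
Let $z_0=x_0$ and $z_i=P_iz_{i-1}$. Let $\mu_i$ be the mean of $z_i$, and let $\rho_i$ be the difference between its
largest and smallest entries. Given $z_{i-1}$, the entry $z_i(u)$ has expectation $(n\mu_{i-1}-z_{i-1}(u))/(n-1)$,
which is within $\rho_{i-1}/(n-1)$ of $\mu_{i-1}$. By Hoeffding's inequality, $z_i(u)$ is within $\rho_{i-1}/8$ of this
expectation except with probability $2e^{-D/64}\le2n^{-6}$. So we may assume $\rho_i\le\rho_{i-1}/2$, and hence
$\rho_i\le2^{-i}$.

Given $z_{i-1}$, the entries of $z_i$ are independent and their expectations average to $\mu_{i-1}$. Hence
$|\mu_i-\mu_{i-1}|\le\rho_{i-1}\sqrt{3\log n/n}$ except with probability $2n^{-6}$. Since $\mu_0=\mu$ and $\mu_R=\nu$,
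summing over $i$ proves~(i). Also, every entry of $z_R$ is within $2^{-R}$ of $\nu$.

\emph{The weights.}
We show by downward induction that all entries of all $\omega_i$ may be assumed to be at most $4$. The vector $\omega_i$
is independent of $P_i$. If its entries are at most $4$, then $\omega_{i-1}(v)=\sum_u\omega_i(u)P_i(u,v)$ is a sum of
independent terms in $[0,8/D]$, with expectation at most $n/(n-1)\le2$. It exceeds $4$ with probability at most
$e^{-D/12}$.

\emph{The real process.}
Let $F'$ be the set of processes corrupted by the end of call $R$. For $u\notin F'$, let $x_i(u)$ be the load of $u$ after
call $i$. For $u\in F'$ and $i\ge1$, define $x_i(u)=(P_ix_{i-1})(u)$. Write $x_i=P_ix_{i-1}+e_i$. By
Lemma~\ref{lem:sample}(iii) applied with $F'$, and allowing for rounding,
\[
\|e_i\|_1\le\frac4D\sum_{v\in F'}I_v+\frac1n\le9\kappa t .
\]
We have $x_R-z_R=\sum_{i=1}^RP_R\cdots P_{i+1}e_i$. The matrix $P_R\cdots P_{i+1}$ is nonnegative, and its column sums are
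the entries of $\omega_i$. So $\|x_R-z_R\|_1\le36R\kappa t$. It follows that the set $Y=\{v:|x_R(v)-\nu|>\delta\}$ has at most
$n/100$ elements.

\emph{The median.}
The set $Y$ is determined before the last call. In that call $|S_u\cap Y|$ has expectation at most $D/60$, so it exceeds
$D/10$ with probability at most $2^{-D/10}\le n^{-6}$. We assume that this happens for no $u$.

Let $F$ be the set of processes corrupted by the end of the last call. Consider $u\notin F$ with $|O_u\cap F|\le D/10$. By
Lemma~\ref{lem:sample}(iii), it keeps at least $3D/10$ values in $[\nu-\delta,\nu+\delta]$ and at most $2D/10$ other values. So
its median lies in this interval.

For a fixed set $F$ of size at most $t$, the variables $|O_u\cap F|$ are independent over $u$, and each has expectation at most
$\kappa Dt/(n-1)\le D/60$. So each exceeds $D/10$ with probability at most $n^{-6}$. This settles the static case. In the adaptive
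case, take a union bound over all sets $F$ of size $t$ and all sets $U$ of $t$ processes. The probability that, for some such
pair, $|O_u\cap F|>D/10$ holds for every $u\in U$ is at most $n^{2t}n^{-6t}\le n^{-4}$. This proves~(ii). \qed

\section{Conclusions and Open Problems}

In a port-numbered network without authentication, passing from omissions to Byzantine failures raises the cost of
almost-everywhere load balancing from $\tilde O(n)$ to $\Omega(n\sqrt t)$ messages. Longer running time, longer messages and shared
randomness do not remove this cost. For constant accuracy the bound is attained up to a constant factor, with a common coin for
$t\le cn$ and with private coins for $t\le n^{2/3}$.

Three questions remain. With private coins and $t>n^{2/3}$, the complexity for constant accuracy lies between $n\sqrt t$ and $t^2$,
and we do not determine it. We also do not know whether error $\tilde O(t/n)$ is achievable in general with $\tilde O(n\sqrt t)$ short
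messages, either with private coins, or with a common coin when $t$ is well below $\sqrt n$. Finally, our adversary copies a message in
the round in which it is sent, so the proof does not cover non-rushing adversaries or private channels.

\begin{thebibliography}{99}

\bibitem{ACD}
I.~Abraham, T.-H.~H. Chan, D.~Dolev, K.~Nayak, R.~Pass, L.~Ren, and E.~Shi.
Communication complexity of Byzantine agreement, revisited. In \emph{PODC}, 2019.

\bibitem{AKMPS}
J.~Augustine, V.~King, A.~R. Molla, G.~Pandurangan, and J.~Saia.
Scalable and secure computation among strangers. In \emph{DISC}, 2020.
Theorem numbers refer to arXiv:1907.10308.

\bibitem{BB}
Z.~Bar-Joseph and M.~Ben-Or.
A tight lower bound for randomized synchronous consensus. In \emph{PODC}, 1998.

\bibitem{BGH}
N.~Braud-Santoni, R.~Guerraoui, and F.~Huc.
Fast Byzantine agreement. In \emph{PODC}, 2013.

\bibitem{DR}
D.~Dolev and R.~Reischuk.
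Bounds on information exchange for Byzantine agreement. \emph{J.~ACM}, 32(1), 1985.

\bibitem{DP}
D.~Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem{FLM}
M.~J. Fischer, N.~A. Lynch, and M.~Merritt.
Easy impossibility proofs for distributed consensus problems.
\emph{Distributed Computing}, 1(1), 1986.

\bibitem{GK}
Y.~Gelles and I.~Komargodski.
Optimal load-balanced scalable distributed agreement. In \emph{STOC}, 2024.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J.~Amer. Statist. Assoc.}, 58, 1963.

\bibitem{HKK}
D.~Holtby, B.~M. Kapron, and V.~King.
Lower bound for scalable Byzantine agreement. \emph{Distributed Computing}, 21, 2008.

\bibitem{KS}
V.~King and J.~Saia.
Breaking the $O(n^2)$ bit barrier: scalable Byzantine agreement with an adaptive adversary.
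\emph{J.~ACM}, 58(4), 2011.

\bibitem{KSSV}
V.~King, J.~Saia, V.~Sanwalani, and E.~Vee.
Scalable leader election. In \emph{SODA}, 2006.

\bibitem{KMZ}
E.~Korach, S.~Moran, and S.~Zaks.
Tight lower and upper bounds for some distributed algorithms for a complete network of processors.
In \emph{PODC}, 1984.

\bibitem{KO}
D.~R. Kowalski and J.~Olkowski.
Deterministic fault-tolerant local load balancing and its applications against adaptive adversaries.
arXiv:2508.01373, 2025.

\bibitem{KM}
M.~Kumar and A.~R. Molla.
Sublinear message bounds of authenticated implicit Byzantine agreement. arXiv:2307.05922, 2023.

\bibitem{Rabin}
M.~O. Rabin.
Randomized Byzantine generals. In \emph{FOCS}, 1983.

\end{thebibliography}

\end{document}
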